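# A barrier for distance-based ghost-point smoothing on curved boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distance from a ghost point to the boundary is enough to choose its relaxation parameter in geometric multigrid. We consider the ghost-point scheme with quadratic upwind stencils, lexicographic Gauss–Seidel smoothing and multilinear interpolation. A cycle has $\nu$ sweeps, one of them after the coarse-grid correction. We find boundary modes that this correction cannot reduce, whatever the restriction and the coarse solver. They bound the mesh-uniform $\ell^2$ convergence factor from below on every bounded $C^1$ domain. For the 2D Dirichlet problem, every continuous function of the distance gives a factor of at least $0.528^\nu$. For $\nu=3$ this exceeds $0.147$, whereas Local Fourier Analysis predicts $0.119$. For $\nu=3$, the parameters of Coco, Mazza and Semplice miss the interior factor in 2D and 3D, with both Dirichlet and Neumann conditions. In their polynomial form, they give a factor larger than one for the 3D Neumann problem. We also derive a direction-dependent parameter that removes the conflict behind the 2D Dirichlet barrier. The bounds concern estimates uniform in the mesh size, not the spectral radius on a fixed curved grid.

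## 1 Introduction

On a rectangle, Local Fourier Analysis (LFA) predicts the rate of geometric multigrid accurately [11]. On a curved domain embedded in a Cartesian grid, the equations near the boundary may slow the iteration down. Brandt [2] and Stevenson [10] showed, under suitable hypotheses, that extra relaxation near the boundary restores the LFA rate. This is cheap on uniform grids, but expensive when most unknowns lie near the boundary. It is therefore desirable to relax the boundary conditions only once per sweep.

In the method of Coco and Russo [6], each ghost point carries a boundary condition, which is relaxed with a fictitious time step $\Delta\tau$. Coco, Mazza and Semplice [5] let $\Delta\tau$ depend on the distance $\vartheta h$ from the ghost point to the boundary. They obtain the function $\Delta\tau(\vartheta)$ from a Boundary Local Fourier Analysis (BLFA) of a grid-aligned boundary and apply it heuristically to curved ones. They observe some loss of efficiency, relate it to curvature, and expect it to disappear under refinement. The strategy is presented in later work [1, 7] as the way to prevent boundary effects. We know of no rigorous bound for it on curved boundaries.

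In this paper we ask whether *any* function of the distance can achieve this goal. For the 2D Dirichlet problem in the set-up of [5], and for rates uniform in $h$, the answer is no. The cause is the orientation of the boundary. Along a grid diagonal, ghost values of alternating sign cancel in every internal equation. They are also orthogonal to every interpolated correction. Only the ghost relaxation can damp them, and it needs a large step to do so. At the same distance from a grid-aligned boundary, that step excites another mode which the coarse grid cannot correct. Every smooth closed curve contains both configurations as $h\to0$.

The table lists our lower bounds for two pre-smoothing sweeps and one post-smoothing sweep. They hold on every bounded $C^1$ domain for the factor $\rho_*$ of Definition 1. The two rules of [5] are recalled in (6). The exponential one is used in the curved-domain experiments there.

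| Problem | Interior factor [5, 11] | Polynomial rule | Exponential rule | Any distance rule |
|---|---|---|---|---|
| 2D Dirichlet | 0.119 | 0.254 | 0.202 | 0.147 |
| 2D Neumann | 0.119 | 0.865 | 0.303 | – |
| 3D Dirichlet | 0.155 | 0.288 | 0.206 | – |
| 3D Neumann | 0.155 | 1.273 | 0.458 | – |

Several of our tools are classical. Half-space mode analysis of multigrid appears, for example, in [4]. Testing a smoother on errors that the coarse grid cannot represent is the idea of compatible relaxation [3], and Definition 2 is a version of uncontrollability [8]. The passage to half-spaces follows the method of limit operators [9], with a Shnol-type cut-off. Our contribution is to identify the modes, to transfer them to curved domains with no assumption on the coarse problem, and to derive the resulting barrier.

Section 2 describes the method and proves the general lower bound. Sections 3 and 4 apply it in 2D and 3D, and Section 5 lists what remains open.

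## 2 Multigrid method and hidden modes

### 2.1 Set-up

Let $d\in\{2,3\}$ and let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^1$ boundary. We consider $-\Delta u+\gamma u=f$ with fixed $\gamma\ge0$, and either Dirichlet or Neumann conditions on all of $\partial\Omega$.

Lengths are measured in units of $h$. The fine grid is then $\mathbb Z^d$, the coarse grid is $2\mathbb Z^d$, and the domain is $D_h=(\Omega-o_h)/h$ for an arbitrary origin $o_h$. Grid points in $D_h$ are *internal*. Other grid points with an internal neighbour are *ghost points*. Both kinds are *active*. Grid functions and operators are extended by zero outside the active set, $\|\cdot\|$ is the $\ell^2$ norm, and $*$ denotes the adjoint.

**Boundary conditions.** For a ghost point $G$, let $Q$ be a nearest boundary point and $\mathbf n$ the outward normal at $Q$. Put $\vartheta=|G-Q|$ and $\theta_k=\vartheta|n_k|$. Define

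$$
c_0(\theta)=\tfrac12(1-\theta)(2-\theta),\qquad c_1(\theta)=\theta(2-\theta),\qquad c_2(\theta)=\tfrac12\theta(\theta-1),
$$

$$
q_\theta(z)=c_0+c_1z+c_2z^2,\qquad q^N_\theta(z)=-\partial_\theta q_\theta(z)=\left(\tfrac32-\theta\right)+2(\theta-1)z+\left(\tfrac12-\theta\right)z^2 .
$$

Let $Z_ku(x)=u(x-\operatorname{sign}(n_k)e_k)$. The discrete boundary operator of [5, 6] is $b(Z_1,\dots,Z_d)u(G)$, where

$$
b(z)=\prod_kq_{\theta_k}(z_k)\quad\text{(Dirichlet)},\qquad b(z)=\sum_k|n_k|\,q^N_{\theta_k}(z_k)\prod_{l\ne k}q_{\theta_l}(z_l)\quad\text{(Neumann)}. \tag{1}
$$

The weight of $G$ itself is $b_0=b(0)$. If the stencil meets an inactive point, it may be replaced by any formula with uniformly bounded coefficients and range.

**Relaxation scheme.** One sweep acts on the error by

$$
(2d+\gamma h^2)(S_hu)(x)=\sum_k\tilde u(x-e_k)+\sum_ku(x+e_k)\qquad(x\text{ internal}), \tag{2}
$$

$$
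(S_hu)(G)=u(G)-\Delta\tau\;b(Z)\tilde u(G)\qquad(G\text{ ghost}). \tag{3}
$$

Here $\tilde u=S_hu$ at internal points and $\tilde u=u$ at ghost points. This is the lexicographic Gauss–Seidel (GS-LEX) scheme `REL-ALL` of [5]. In the Neumann case, our $\Delta\tau$ is their $\Delta\tau/h$.

Write (2)–(3) as $E_hS_h=F_h$, where $E_h=I-L_h$ and $L_h$ collects the couplings to updated internal values. The matrices $E_h,F_h$ have uniformly bounded entries and range. The ghost columns of $L_h$ vanish, and its internal block has row and column sums at most $1/2$. The geometric series for $E_h^{-1}$ therefore gives

$$
|S_h(x,y)|\le Ce^{-\delta|x-y|} \tag{4}
$$

with $C,\delta>0$ independent of $h$.

**The cycle.** Let $\mathcal Iv(x)=\sum_{c\in2\mathbb Z^d}\Lambda(x-c)v(c)$, with $\Lambda(x)=\prod_k\max(0,1-|x_k|/2)$, be multilinear interpolation. For $\nu\ge1$ we study

$$
T_h=S_h(I-\mathcal IY_h)S_h^{\nu-1}, \tag{5}
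$$

where $Y_h$ is an **arbitrary** linear map from errors to functions on $2\mathbb Z^d$. In practice $Y_h$ computes the residual, restricts it, solves the coarse problem exactly or recursively, and extends the result to inactive coarse points. Thus (5) covers two-grid, V- and W-cycles. The standard set-up of [5] has $\nu=3$.

**Relaxation parameters.** A *rule* is a continuous function $\Delta\tau(\vartheta,\mathbf n)$ of $\vartheta\in[0,1]$ and the unit vector $\mathbf n$. It is a *distance rule* if it does not depend on $\mathbf n$. The distance rules of [5] are

$$
\Delta\tau(\vartheta)=\frac{2}{\min_{j\le d}g_\vartheta(r_j)+\max_{j\le d}g_\vartheta(r_j)},\qquad r_1=2-\sqrt3,\quad r_2=3-2\sqrt2,\quad r_3=5-2\sqrt6. \tag{6}
$$

The *polynomial rule* takes $g_\vartheta=q_\vartheta$ (Dirichlet) or $g_\vartheta=q_\vartheta^N$ (Neumann). The *exponential rule* takes $g_\vartheta(r)=r^\vartheta$ or $g_\vartheta(r)=r^\vartheta\log(1/r)$, respectively.

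**Definition 1.** The *mesh-uniform convergence factor* $\rho_*$ is the infimum of the $\rho>0$ with the following property: for some $C$ and some sequence $h\to0$, we have $\|T_h^m\|\le C\rho^m$ for all $m\ge0$ and all $h$ in the sequence. If there is no such $\rho$, then $\rho_*=\infty$.

For a two-grid method on the infinite grid, the analogous quantity is the LFA convergence factor.

### 2.2 Half-space limits

We call $H=\{x:a\cdot x<\beta\}$ *admissible* in two cases:

- $a$ is a primitive integer vector with positive components and $\beta\notin\mathbb Z$;
- $a=e_1$ and $-1<\beta<0$.

Its active points are those with $a\cdot x<\beta+\max_ka_k$. Let $E,F,S$ be the operators of §2.1 on $H$, with $\gamma=0$. They also act on bounded functions, and $Su$ is the unique bounded solution of $Ew=Fu$.

**Lemma 1.** *Let $H$ be admissible. Every sequence $h\to0$ has a subsequence along which the following hold, after translating $D_h$ by vectors in $2\mathbb Z^d$.*

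1. *In each fixed ball, $D_h$ eventually has the same internal and ghost points as $H$.*
2. *$E_h\to E$ and $F_h\to F$ entrywise.*
3. *$S_h\to S$ and $S_h^*\to S^*$ strongly on $\ell^2(\mathbb Z^d)$.*

*Proof.* Let $M=\max_{\overline\Omega}a\cdot x$. At every maximizer the outward normal is $a/|a|$. The function $a\cdot x$ is not constant on the component of $\partial\Omega$ through a maximizer, so it takes on $\partial\Omega$ all values slightly below $M$. For small $h$ we can therefore choose $y_h\in\partial\Omega$ with

$$
M-2h\le a\cdot y_h\le M,\qquad a\cdot(y_h-o_h)/h\in\beta+2\mathbb Z .
$$

We have $a\cdot2\mathbb Z^d=2\mathbb Z$, and $a^\perp\cap2\mathbb Z^d$ has rank $d-1$. Hence a translation in $2\mathbb Z^d$ moves $(y_h-o_h)/h$ into a fixed bounded part of $\partial H$.

Along a subsequence, $y_h$ tends to a maximizer. The translated boundaries then converge to $\partial H$ in $C^1$ on bounded sets. Since $\partial H$ contains no grid point, claim 1 follows.

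At each ghost point of $H$, the values of $\vartheta$ and $\mathbf n$ converge, and the whole stencil is eventually active. If $a=e_1$, the tangential upwind directions may vary with $h$, but the weights off the normal grid line tend to zero. This proves claim 2. The geometric series gives entrywise convergence of $S_h$, and (4) then gives claim 3. $\square$

The next two lemmas refer to this subsequence. They replace any stability assumption on $Y_h$. Put $\mathbf 1=(1,\dots,1)$ and let $\mathcal C$ be the set of $c\in2\mathbb Z^d$ for which $c-\mathbf 1$ is active in $H$. These are exactly the coarse points that influence $\mathcal Iv$ on the active set of $H$.

**Lemma 2.** *There is a constant $C_H$ such that, for each finite $K\subset\mathcal C$ and all sufficiently small $h$,*

$$
\|v\|_{\ell^2(K)}\le C_H\|S_h\mathcal Iv\|\qquad\text{for all }v .
$$

*Proof.* Put $\Sigma u(x)=\sum_ku(x+e_k)$. If $x$ is internal in $H$, so are the points $x-e_k$. By (2), in any fixed ball and for small $h$,

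$$
\Sigma u(x)=(2d+\gamma h^2)(S_hu)(x)-\sum_k(S_hu)(x-e_k)
$$

at internal points. It thus suffices to bound $|v(c)|$, uniformly in $c\in\mathcal C$, by the values of $|\Sigma\mathcal Iv|$ at internal points within a fixed distance of $c$. Squaring and summing over $K$ then gives the claim.

On the cell $c-[0,2]^d$, the function $\mathcal Iv$ is a multilinear polynomial $p$.

Suppose first that $c-\mathbf 1$ is internal, which is always the case if $a=e_1$. All points of $c-\mathbf 1-\{0,1\}^d$ are then internal, and $\Sigma\mathcal Iv=\Sigma p$ at these points. These values determine the multilinear polynomial $\Sigma p$. On multilinear polynomials, $\Sigma$ is $d$ times the identity plus a nilpotent map, so it is invertible. The values therefore determine $p$, and hence $v(c)$, by a fixed linear formula.

Suppose now that $G=c-\mathbf 1$ is a ghost point, and choose $k$ with $x=G-e_k$ internal. All points $x+e_l$ lie in the cell. For $l\ne k$ they lie on a face that does not contain $c$. Consequently $\Sigma\mathcal Iv(x)$ equals $2^{-d}v(c)$ plus a combination of the values at the other corners $c'$ of the cell. These corners belong to $\mathcal C$ and satisfy $a\cdot c'\le a\cdot c-2$. After a bounded number of repetitions, only the first case remains. $\square$

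**Lemma 3.** *Let $\Pi_h$ be the orthogonal projection onto the range of $S_h\mathcal I$. For every $w\in\ell^2$ supported on the active set of $H$,*

$$
\limsup_{h\to0}\|\Pi_hw\|\le C_H\|\mathcal I^*S^*w\| .
$$

*Proof.* Both sides are continuous in $w$, and $E$ is invertible on the active set. We may therefore assume that $w=E^*\psi$ with $\psi$ finitely supported. For every $v$,

$$
\langle E_h^*\psi,S_h\mathcal Iv\rangle=\langle\mathcal I^*F_h^*\psi,v\rangle .
$$

For small $h$, the function $\mathcal I^*F_h^*\psi$ is supported in a fixed finite subset of $\mathcal C$. Lemma 2 gives $\|\Pi_hE_h^*\psi\|\le C_H\|\mathcal I^*F_h^*\psi\|$. Finally, $E_h^*\psi\to w$ and $F_h^*\psi\to F^*\psi=S^*w$. $\square$

### 2.3 Hidden modes

**Definition 2.** A bounded function $\varphi\ne0$ on the active set of $H$ is a *hidden mode* with eigenvalue $\lambda$ if $S\varphi=\lambda\varphi$ and $\mathcal I^*(S^*)^j\varphi=0$ for all $j\ge0$.

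Hidden modes arise from symmetry. We use two classes of functions.

- **Class A** (for $a=e_1$): $\varphi(x+e_2)=-\varphi(x)$.
- **Class B** (for $a_1=a_2$): $\varphi(x+e_1-e_2)=-\varphi(x)$, and $\varphi(x)=0$ whenever $x_1+x_2$ is even.

**Lemma 4.** *Every bounded eigenfunction of $S$ in class A or class B is hidden.*

*Proof.* We show that $S^*$ preserves each class and that $\mathcal I^*$ annihilates it.

For class A, the operators $S$ and $S^*$ commute with translation by $e_2$. The weights $(\frac12,1,\frac12)$ of $\Lambda$ in that direction annihilate alternating sequences.

For class B, let $\sigma$ exchange $x_1$ and $x_2$. If $\varphi$ changes sign under translation by $e_1-e_2$, then $\varphi(\sigma x)=(-1)^{x_1+x_2}\varphi(x)$. Class B thus consists of the functions that change sign under both this translation and $\sigma$. Equations (2)–(3) are invariant under both maps, so $S^*$ preserves the class.

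For $c\in2\mathbb Z^d$, the reflection $x\mapsto c+\sigma(x-c)$ is $\sigma$ followed by an even multiple of the translation. Functions in class B are odd under this reflection, while $\Lambda(\cdot-c)$ is even. Their scalar product is zero. $\square$

**Proposition 1.** *Suppose that some admissible half-space has a hidden mode with eigenvalue $\lambda$. Then, for every bounded $C^1$ domain and every family $Y_h$,*

$$
\rho_*\ge|\lambda|^\nu .
$$

*More precisely, along any sequence $h\to0$ on which $\|T_h\|$ is bounded, $\liminf\|T_h^m\|\ge|\lambda|^{\nu m}$ for every $m\ge1$.*

*Proof.* The second assertion implies the first. To prove it, fix $m$, pass to a subsequence realizing the lower limit, and apply Lemma 1.

Let $\chi(x)=e^{-\varepsilon|x|}$, so that $|\chi(x)-\chi(y)|\le(e^{\varepsilon|x-y|}-1)\chi(y)$. If an operator $A$ satisfies a bound of the form (4), the Schur test gives

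$$
\|A(\chi\varphi)-\chi A\varphi\|\le C_A\,\varepsilon\|\chi\varphi\|
$$

for small $\varepsilon$. Apply this to $S^{\nu m}$ and to $\mathcal I^*(S^*)^j$. The unit vector $\varphi_\varepsilon=\chi\varphi/\|\chi\varphi\|$ then satisfies

$$
\|S^{\nu m}\varphi_\varepsilon-\lambda^{\nu m}\varphi_\varepsilon\|=O(\varepsilon),\qquad\|\mathcal I^*(S^*)^j\varphi_\varepsilon\|=O(\varepsilon)\quad(0\le j\le\nu m). \tag{7}
$$

The operators $R_h=T_h-S_h^\nu$ are uniformly bounded, and $R_h=\Pi_hR_h$ by (5). Moreover,

$$
T_h^m-S_h^{\nu m}=\sum_{j=0}^{m-1}S_h^{\nu j}R_hT_h^{m-1-j}.
$$

It follows that

$$
\bigl|\langle(T_h^m-S_h^{\nu m})\varphi_\varepsilon,\varphi_\varepsilon\rangle\bigr|\le C\sum_{j=0}^{m-1}\|\Pi_h(S_h^*)^{\nu j}\varphi_\varepsilon\|,
$$

with $C$ independent of $h$ and $\varepsilon$. By strong convergence, Lemma 3 and (7), the upper limit of the right-hand side is $O(\varepsilon)$. Also, $\langle S_h^{\nu m}\varphi_\varepsilon,\varphi_\varepsilon\rangle$ tends to $\lambda^{\nu m}+O(\varepsilon)$. Hence $\liminf\|T_h^m\|\ge|\lambda|^{\nu m}-O(\varepsilon)$, and we let $\varepsilon\to0$. $\square$

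**Remark 1.** The choice of exactly one post-smoothing sweep is needed only for Lemmas 2 and 3. If $\sup_h\|Y_h\|<\infty$, the scalar products above are bounded directly by the second estimate in (7). The proposition then holds for any splitting of the $\nu$ sweeps.

## 3 Two-dimensional case

### 3.1 Straight boundaries

**Lemma 5 (diagonal boundary).** *Let $0<\theta<1/2$ and $H=\{x_1+x_2<1-2\theta\}$, so that $\vartheta=\sqrt2\,\theta$ and $\theta_1=\theta_2=\theta$. Then $H$ has a hidden mode with eigenvalue $\lambda=1-\Delta\tau\,b_0$, where*

$$
b_0=c_0(\theta)^2\quad\text{(Dirichlet)},\qquad b_0=\sqrt2\left(\tfrac32-\theta\right)c_0(\theta)\quad\text{(Neumann)}.
$$

*Proof.* The ghost points form the line $x_1+x_2=1$. Let $\varphi=(-1)^{x_1}$ on this line and $\varphi=0$ elsewhere. At every internal point, $\varphi(x+e_1)+\varphi(x+e_2)=0$, so (2) gives $S\varphi=0$ there. The stencil of a ghost point contains no other ghost point. Hence (3) multiplies its value by $1-\Delta\tau\,b_0$. Since $\varphi$ is in class B, Lemma 4 applies. $\square$

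**Remark 2.** This mode vanishes at internal points and has zero internal residual. No such function exists when one component of $a$, say $a_1$, is strictly the largest. Indeed, take a point $G$ of the support that minimizes $a\cdot G$. It is the only neighbour of the internal point $G-e_1$ in the support, so the residual at $G-e_1$ is nonzero. In particular, the aligned BLFA cannot detect the mode.

The second mode is an exponential $\psi_z(x)=\prod_kz_k^{-x_k}$. Suppose that $\psi_z$ is bounded on the active set and that no ghost equation involves another ghost point. Substitution in (2)–(3) shows that $S\psi_z=\lambda\psi_z$ if

$$
\lambda\Bigl(2d-\sum_kz_k\Bigr)=\sum_kz_k^{-1},\qquad\lambda=1-\Delta\tau\,\bigl[b_0+\lambda(b(z)-b_0)\bigr]. \tag{8}
$$

We state the next lemma in both dimensions. For $0<\kappa\le1$, define the decreasing function

$$
\mu_d(\kappa)=\frac{1+(d-1)\kappa}{\kappa(3d-1+\kappa)} .
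$$

**Lemma 6 (aligned boundary).** *Let $0<\vartheta<1$ and $H=\{x_1<-\vartheta\}$, and write $b(z)=b_0+b_1z_1+b_2z_1^2$. Suppose that, for some $\kappa\in(0,1)$,*

$$
1+\mu_d(\kappa)\le\Delta\tau\,\bigl[b_0+\kappa\mu_d(\kappa)(b_1-b_2\kappa)\bigr]. \tag{9}
$$

*Then $H$ has a hidden mode with eigenvalue $\lambda\le-\mu_d(\kappa)$.*

*Proof.* Take $z=(-t,-1,\dots,-1)$ with $0<t<1$. Then $\psi_z$ is bounded and in class A. The first equation in (8) gives $\lambda=-\mu_d(t)$. The second is (9) with equality and with $t$ in place of $\kappa$. As $t\to0$, the left-hand side of (9) tends to infinity and the right-hand side stays bounded. Equality therefore holds for some $t\in(0,\kappa]$, and $\mu_d(t)\ge\mu_d(\kappa)$. $\square$

### 3.2 Curved domains: Dirichlet boundary conditions

**Proposition 2.** *Consider the cycle (5) for the Dirichlet problem on a bounded planar $C^1$ domain, with arbitrary $Y_h$.*

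1. *Every distance rule has $\rho_*\ge0.528^\nu$.*
2. *The exponential rule has $\rho_*\ge0.587^\nu$, and the polynomial rule has $\rho_*\ge0.634^\nu$.*
3. *Every constant rule has $\rho_*\ge(55/73)^\nu$.*

*Proof.* Put $\tau=\Delta\tau(1/\sqrt2)$. Apply Lemma 5 and Proposition 1, and let $\theta\to1/2$. Since $c_0(1/2)=3/8$,

$$
\rho_*\ge\left|1-\tfrac9{64}\tau\right|^\nu. \tag{10}
$$

If $\tau\le3.356$, then $1-9\tau/64>0.528$.

If $\tau>3.356$, use the aligned boundary at the same distance $\vartheta=1/\sqrt2$. There

$$
b_0=\tfrac54-\tfrac34\sqrt2,\qquad b_1=\sqrt2-\tfrac12,\qquad b_2=\tfrac14-\tfrac14\sqrt2 .
$$

For $\kappa=0.52$ we have $0.5295<\mu_2(\kappa)<0.5296$, and the bracket in (9) exceeds $0.4559$. Since $3.356\cdot0.4559>1.53$, inequality (9) holds. Lemma 6 and Proposition 1 give $\rho_*\ge0.5295^\nu$. This proves claim 1.

For the exponential rule, $\tau=2/(0.3940\ldots+0.2875\ldots)<2.935$. For the polynomial rule, $\tau=2/(0.4268\ldots+0.3431\ldots)<2.598$. Inserting these bounds in (10) proves claim 2.

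For a constant rule, letting $\theta\to0$ in Lemma 5 also gives $\rho_*\ge|1-\tau|^\nu$. The larger of $|1-\tau|$ and $|1-9\tau/64|$ is smallest at $\tau=128/73$, where it equals $55/73$. $\square$

For $\nu=1,2,3$, the LFA two-grid factors of GS-LEX with full weighting are $0.400$, $0.193$ and $0.119$ [11, Table 4.1]. Claim 1 gives at least $0.528$, $0.278$ and $0.147$. In these cases no distance rule attains the LFA rate uniformly in $h$. The minimizer $128/73\approx1.753$ in claim 3 is close to the best constant step, about $1.75$, found experimentally in [5].

**Remark 3.** The proof uses long, nearly straight pieces of the rescaled boundary. Factors measured on moderate grids can therefore lie below our bounds. Since $T_h$ is not normal, the bounds also do not determine its spectral radius on a fixed curved grid.

There is no such gap on a sufficiently wide diagonal channel with one side as in Lemma 5. Take $\gamma=0$, impose an even period along $e_1-e_2$, and sweep by increasing $x_1+x_2$. The orthogonal projection $P$ onto class B commutes with $S_h$ and annihilates interpolated functions. Thus $PT_h=S_h^\nu P$, and $\lambda^\nu$ is an eigenvalue of $T_h$ for every $Y_h$.

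### 3.3 Curved domains: Neumann boundary conditions

**Proposition 3.** *For the cycle (5) and the Neumann problem on a bounded planar $C^1$ domain, the polynomial rule has $\rho_*\ge0.953^\nu$ and the exponential rule has $\rho_*\ge0.672^\nu$, for arbitrary $Y_h$.*

*Proof.* We have $q_0^N(r_1)=1$ and $q_0^N(r_2)=4-2\sqrt2$, so the polynomial rule has $\Delta\tau(0)=2/(5-2\sqrt2)$. As $\theta\to0$, the eigenvalue in Lemma 5 tends to

$$
1-\frac{3\sqrt2}{5-2\sqrt2}<-0.953 .
$$

For the exponential rule, use Lemma 6 with $\vartheta$ close to $1$. At $\vartheta=1$ we have $(b_0,b_1,b_2)=(\frac12,0,-\frac12)$, so (9) becomes

$$
\Delta\tau\ge\frac{2(1+\mu_d(\kappa))}{1+\kappa^2\mu_d(\kappa)}. \tag{11}
$$

Here $\Delta\tau(1)=2/(0.3528\ldots+0.3024\ldots)>3.05$. For $\kappa=0.382$ we have $\mu_2(\kappa)>0.672$, and the right-hand side of (11) is below $3.046$. The inequality is strict, so (9) holds for $\vartheta<1$ close to $1$. Proposition 1 gives both bounds. $\square$

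The limiting weight $b_0=3/\sqrt2$ used above also occurs in the CFL restriction for Neumann conditions in the preprint of [6].

### 3.4 Dirichlet boundary conditions: BLFA along the diagonal

The conflict in Proposition 2 involves two different normals. We now show that it disappears when the rule can distinguish them.

Following [5], we solve the internal equations exactly and minimize the largest amplification factor over tangential frequencies $\alpha\in[\pi/2,\pi]$. We do this on the half-plane of Lemma 5. For $0\le\alpha<\pi$, the bounded discrete harmonic function with ghost values $e^{\mathrm i\alpha x_1}$ is a multiple of $z^{-x_1}\bar z^{-x_2}$, where

$$
z=re^{-\mathrm i\alpha/2},\qquad\frac{2r}{1+r^2}=\cos\frac\alpha2,\qquad0<r\le1 .
$$

The ghost relaxation multiplies this mode by $1-\Delta\tau\,|q_\theta(z)|^2$. The formula extends to $\alpha=\pi$ with $z=0$, which is the mode of Lemma 5. At $\alpha=\pi/2$, the value of $z$ is $z_*=\xi_*(1-\mathrm i)$, with $\xi_*=1-1/\sqrt2$.

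We will use the elementary bounds $c_2\le0$, $|c_2|\le c_1/4$ and $|c_2|\le c_0$, valid on $[0,1]$.

**Lemma 7.** *For $0<\theta<1/2$, the optimal step on the diagonal is*

$$
\Delta\tau_{\rm diag}(\theta)=\frac2{c_0(\theta)^2+|q_\theta(z_*)|^2}, \tag{12}
$$

*and the resulting amplification factors on $[\pi/2,\pi]$ have modulus less than $0.473$.*

*Proof.* Put $y=|z|^2$ and $\xi=\operatorname{Re}z=2y/(1+y)$. As $\alpha$ decreases from $\pi$ to $\pi/2$, both increase from zero, with $y<0.172$ and $\xi<0.293$. We have

$$
|q_\theta(z)|^2=c_0^2+c_1^2y+c_2^2y^2+2c_0c_1\xi+2c_1c_2y\xi+2c_0c_2(2\xi^2-y).
$$

The partial derivative in $y$ is at least $c_1(c_1-2|c_2|\xi)>0$. The partial derivative in $\xi$ is at least $2c_0c_1(1-y-\xi)>0$. The symbol therefore ranges from $c_0^2$ to $|q_\theta(z_*)|^2$.

Balancing the two endpoints gives (12). The largest modulus is then $(t-1)/(t+1)$, with

$$
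t=\frac{|q_\theta(z_*)|^2}{c_0^2}=\left(1+\frac{2\xi_*\theta}{1-\theta}\right)^2+\left(\frac{2\xi_*\theta}{1-\theta}\right)^2\left(1-\xi_*\frac{1-\theta}{2-\theta}\right)^2 .
$$

This increases with $\theta$ and is below $2.795$ at $\theta=1/2$. $\square$

At the critical distance $1/\sqrt2$, formula (12) gives a step of about $3.75$. The aligned polynomial rule gives about $2.60$.

**Proposition 4.** *Consider a Dirichlet rule equal to the polynomial rule for $\mathbf n=e_1$, and to (12) for $\mathbf n=(1,1)/\sqrt2$ and $\vartheta<1/\sqrt2$. On the half-planes of Lemmas 5 and 6, every bounded eigenfunction in class A or B has $|\lambda|<0.49$. In particular, $|\lambda|^3<0.119$.*

*Proof.* In class B, one sweep makes all internal values zero. The only possible nonzero eigenvalue is thus $1-\Delta\tau\,c_0(\theta)^2$, which Lemma 7 bounds.

In class A, write $\varphi=(-1)^{x_2}f(x_1)$ and suppose that $|\lambda|\ge0.49$. By (2), $f$ satisfies a recurrence whose solutions $z^{-x_1}$ obey

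$$
\lambda z(5-z)=1-z .
$$

For $|z|=r\le1$ we have $|1-z|/|5-z|\le(1+r)/(5+r)=r\mu_2(r)$. Since $\mu_2(0.58)<0.49$, Rouché's theorem shows that exactly one root lies in the closed unit disc, and that it satisfies $|z|<0.58$. Boundedness forces $f$ to be a multiple of $z^{-x_1}$ for this root.

Write $\tau=\Delta\tau$. Using $\lambda z=\frac15-\frac45\frac z{5-z}$ and $\frac z{5-z}=\frac{1-z}{\lambda(5-z)^2}$, the second equation in (8) becomes

$$
\lambda=1-\tau\left(c_0+\tfrac15c_1\right)+\frac{\tau(1-z)}{\lambda(5-z)^2}\left(\tfrac45c_1-c_2(1-z)\right). \tag{13}
$$

The identity $|5-z|^2=5|1-z|^2+20-4|z|^2$, together with $|1-z|<1.58$, gives $|1-z|/|5-z|^2<0.051$.

Put $U=\tau c_1$ and $V=\tau|c_2|\le U/4$. The polynomial rule says that

$$
1=\tau c_0+\tfrac12(r_1+r_2)U-\tfrac12(r_1^2+r_2^2)V,
$$

where the two coefficients are $0.2197\ldots$ and $0.0506\ldots$. It follows that

$$
0\le1-\tau\left(c_0+\tfrac15c_1\right)\le0.02\,U,\qquad0.219\,U+0.949\,V\le1 .
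$$

Equation (13) now yields

$$
|\lambda|\le0.02\,U+\frac{0.051}{0.49}(0.8\,U+1.58\,V)\le0.104\,U+0.165\,V<0.48,
$$

a contradiction. $\square$

Proposition 4 concerns these two families of modes only. It is not a convergence result for the full cycle.

## 4 Three-dimensional case

### 4.1 Dirichlet boundary conditions

In 3D a hidden mode can be supported on a single line of ghost points.

**Lemma 8.** *Let $H=\{2x_1+2x_2+x_3<\beta\}$ with $0<\beta<1$, and put $\vartheta=(2-\beta)/3$. For Dirichlet conditions, $H$ has a hidden mode with eigenvalue*

$$
\lambda=1-\Delta\tau(\vartheta,\mathbf n)\,c_0(2\vartheta/3)^2\,c_0(\vartheta/3),\qquad\mathbf n=(2,2,1)/3 .
$$

*Proof.* Call $2x_1+2x_2+x_3$ the level of $x$. Internal points have level at most $0$, and ghost points have level $1$ or $2$. Let $\varphi=(-1)^{x_1}$ on the line $x_1+x_2=1$, $x_3=0$, and $\varphi=0$ elsewhere. This line has level $2$ and distance $\vartheta$ from $\partial H$.

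For internal $x$, the values $\varphi(x+e_1)$ and $\varphi(x+e_2)$ cancel, and $\varphi(x+e_3)=0$. Hence $S\varphi$ vanishes at internal points. In the stencil of a ghost point $G$, all points other than $G$ have level at most $1$, where $\tilde\varphi=0$. Thus $S\varphi=(1-\Delta\tau\,b_0)\varphi$. The function $\varphi$ is in class B. $\square$

**Proposition 5.** *For the cycle (5) and the Dirichlet problem on a bounded $C^1$ domain in $\mathbb R^3$, the exponential rule has $\rho_*\ge0.591^\nu$ and the polynomial rule has $\rho_*\ge0.661^\nu$, for arbitrary $Y_h$.*

*Proof.* As $\beta\to0$ in Lemma 8, we have $\vartheta\to2/3$ and

$$
b_0\to\left(\tfrac{35}{81}\right)^2\tfrac{56}{81}<0.1291 .
$$

The exponential rule gives $\Delta\tau(2/3)=2/(0.4156\ldots+0.2169\ldots)<3.163$. The polynomial rule gives $\Delta\tau(2/3)=2/(0.4524\ldots+0.3108\ldots)<2.621$. The limiting eigenvalues exceed $0.591$ and $0.661$, respectively, and Proposition 1 applies. $\square$

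### 4.2 Neumann boundary conditions

**Proposition 6.** *For the cycle (5) and the Neumann problem on a bounded $C^1$ domain in $\mathbb R^3$, the exponential rule has $\rho_*\ge0.771^\nu$ and the polynomial rule has $\rho_*\ge1.084^\nu$, for arbitrary $Y_h$. In the latter case, the powers of $T_h$ are not uniformly bounded along any sequence $h\to0$.*

*Proof.* The exponential rule has $\Delta\tau(1)=2/(0.3528\ldots+0.2315\ldots)>3.42$. For $\kappa=0.23$ we have $\mu_3(\kappa)>0.771$, and the right-hand side of (11) is below $3.41$. We conclude as in Proposition 3.

For the polynomial rule, take $H=\{x_1+x_2+x_3<1-3\theta\}$ with small $\theta>0$. Then $\theta_k=\theta$, and no ghost equation involves another ghost point. For $0<\kappa<1$, put

$$
z=(\mathrm i\kappa,-\mathrm i\kappa,-\kappa),\qquad\varphi=\psi_z-\psi_{\bar z}.
$$

We have $|\psi_z|=\kappa^{-(x_1+x_2+x_3)}$ and $\psi_{\bar z}=(-1)^{x_1+x_2}\psi_z$. Hence $\varphi$ is nonzero, bounded on the active set, and in class B. Since $b$ is symmetric with real coefficients, $b(z)=b(\bar z)$ is real.

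For both exponentials, the first equation in (8) gives $\lambda=-\mu$ with $\mu=1/(\kappa(6+\kappa))$. The second becomes

$$
1+\mu=\Delta\tau\,\bigl[b_0-\mu(b(z)-b_0)\bigr]. \tag{14}
$$

At $\theta=0$,

$$
b(z)=\tfrac1{\sqrt3}\left(\tfrac92+2\kappa-\tfrac12\kappa^2\right),\qquad\Delta\tau(0)=\frac2{17-6\sqrt6}.
$$

For $\kappa=0.15$, the left-hand side of (14) is $2.0840\ldots$ and the right-hand side exceeds $2.099$. This strict inequality persists for small $\theta>0$.

Fix such a $\theta$ and let $\kappa\to0$. Since $b(z)-b_0=O(\kappa)$, the right-hand side stays bounded while the left-hand side tends to infinity. Equation (14) therefore has a root $\kappa\in(0,0.15)$, at which $\mu>1.084$. Lemma 4 and Proposition 1 finish the proof. $\square$

In [5], the exponential formula is introduced for curved domains as a slightly better alternative to the polynomial one. Proposition 6 shows that, for the 3D Neumann problem on fine grids, the polynomial one is not a safe substitute.

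## 5 Conclusions

We have proved lower bounds for the mesh-uniform $\ell^2$ convergence factor of ghost-point multigrid with GS-LEX smoothing, multilinear interpolation and one post-smoothing sweep. They hold on every bounded $C^1$ domain, for every restriction and coarse solver. They come from straight boundaries, so they do not weaken when curvature is better resolved.

For the 2D Dirichlet problem with at most three sweeps per cycle, no continuous function of the distance attains the LFA rate. A diagonal boundary needs a larger step than an aligned boundary at the same distance can tolerate. Formula (12) resolves this conflict by using the normal, which the discretization already computes.

Three questions remain open. We have not shown that any direction-dependent rule attains the LFA rate on a curved domain. For Neumann conditions and in 3D, we have excluded the rules (6), but not all distance rules. Finally, we have not shown that the spectral radius of the standard two-grid operator on a curved domain satisfies the same bounds as $h\to0$.
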